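# Optimal Fixed-Bit Convex Optimization with Encoder Memory: Steered Gaussian Queries and a Converse over All Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-bit stochastic optimization, a server chooses query points and receives $r$ bits after each subgradient evaluation. For Lipschitz convex objectives in dimension $d\ge r$, memoryless encoders need $\Omega(d/(r\varepsilon^2))$ queries, and the known guarantees for error feedback are no better. We prove that an encoder with memory needs only
$$
O\!\left(\frac1{\varepsilon^2}+\frac d{r\varepsilon}\right)
$$
queries when the stochastic subgradients have a bounded second moment. A converse over all encoders matches this bound up to a universal constant when $r\ge C\varepsilon^{-5}$, and hence at every compression ratio $d/r$ in sufficiently high dimension. In high dimension, $\Theta(\varepsilon d)$ bits per query are therefore necessary and sufficient to retain the unquantized rate. For smooth convex objectives with gradient variance $\sigma^2$, the corresponding complexity is $\Theta(\sigma^2/\varepsilon^2+d/(r\sqrt\varepsilon))$. The Lipschitz protocol uses public randomness to make each query exactly Gaussian around an iterate held by the encoder. The converse shows that a random quadratic, restricted to the queried subspace, is governed by a nilpotent contraction whose squared Frobenius norm is at most a constant times the number of transmitted bits per coordinate.

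## 1 Introduction

Gradient compression is commonly analyzed in an oracle model. A server selects a point, an encoder observes a stochastic subgradient there, and exactly $r\le d$ bits travel back. For Lipschitz convex objectives and encoders that see only the current subgradient, Mayekar and Tyagi [21] show that accuracy $\varepsilon$ requires
$$
T=\Omega\!\left(\frac d{r\varepsilon^2}\right) \tag{1}
$$
queries, and they nearly attain this bound. Error feedback keeps state between queries, so their converse does not apply to it. Its guarantee for nonsmooth objectives is nevertheless no better than (1) [14]. Is the slowdown by $d/r$ unavoidable when the encoder may remember everything it has seen?

The objectives behind (1) do not decide this question. They are linear on the feasible set, so an encoder with memory can average $O(\varepsilon^{-2})$ observations and transmit the solution once. For general objectives, the encoder must also tell the server where to look next. To our knowledge, the previous bounds left the complexity anywhere between roughly $\varepsilon^{-2}+d/r$ and $d/(r\varepsilon^2)$.

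The answer lies strictly between these bounds. In our protocol the encoder runs an accelerated method with $O(1/\varepsilon)$ stages, each containing $O(1/\varepsilon)$ small subgradient steps. The server learns one center per stage. Within a stage, a public-coin code makes the query exactly Gaussian around the encoder's iterate, so the answer is an unbiased gradient of a smoothed objective. On average, the iterate moves about $\varepsilon^{3/2}$ from the center while the smoothing radius is about $\varepsilon$. Each query then costs only $O(1+\varepsilon d)$ bits.

The converse uses exact gradients of a random quadratic. Every new query direction gives the encoder a new Gaussian vector. Progress requires later queries to correlate with these vectors, and the bit budget limits the sum of the squared correlations. Causality makes the correlation matrix triangular, which turns this limit into a lower bound on the optimization error.

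**Contributions.**

1. **A faster Lipschitz protocol.** We attain $O(\varepsilon^{-2}+d/(r\varepsilon))$ queries for all $d$ and $r$, with no logarithmic factor and only a second-moment assumption (Theorem 1).
2. **A converse over arbitrary encoders.** We prove a lower bound that permits unlimited memory, public randomness, and exact values and gradients (Theorem 4). It determines the high-dimensional query complexity and the precision needed for the unquantized rate (Corollaries 5 and 6).
3. **Optimal complexity for smooth objectives.** Compression multiplies the accelerated term by $d/r$ and leaves the statistical term unchanged (Theorem 7).

**Scope.** There is one encoder, and the server selects every query. As is usual with randomized smoothing, the oracle answers on all of $\mathbb R^d$. We count queries and bits, and make no claim about the encoder's running time. The matching lower bounds require $r\ge\operatorname{poly}(1/\varepsilon)$. Optimality for smaller $r$ remains open.

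## 2 Related Work and the Memoryless Benchmark

**Memoryless quantization.** The bound (1) persists when the quantizer is selected using earlier messages [1]. It is a reduction to mean estimation in which the oracle's law does not depend on the query, so allowing queries outside the feasible set does not weaken it. Kim [15] gives a related reduction for Gaussian gradients.

**Compression with memory.** Error feedback originates in [23]. With a compressor of contraction parameter $\delta$, its nonsmooth guarantee is $O(1/(\delta\varepsilon^2))$ [14], and $r$ bits permit only $\delta=O(r/d)$. Distributed lower bounds in terms of compressor parameters are known for smooth [11] and nonsmooth [13] objectives. They choose the compressor adversarially and impose span or support restrictions on the algorithm. Our converse makes neither restriction. Differential quantization [19] treats a different model, in which the encoder chooses its own query points.

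**Smoothing, sliding, and simulation.** Randomized smoothing with a decreasing radius appears in [7]. Carmon et al. [4] reweight Gaussian queries around a fixed center to estimate nearby gradients, using $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ parallel batches. Sending one center per batch cannot give our bound, because nearly $\varepsilon^{-2}$ batches are necessary in high dimension [3]. Our outer loop is an accelerated proximal scheme [9] with inner subgradient steps, as in gradient sliding [17] and its nonsmooth variants [25]. Sampling at the cost of relative entropy is due to Harsha et al. [10]; see also [18]. Hegazy et al. [12] use compression noise for randomized smoothing. The contribution here is to combine these tools with a displacement estimate that brings the total steering cost down to $O(\varepsilon^{-2}+d/\varepsilon)$ bits.

*Table 1. Query complexity for Lipschitz convex objectives and $r\le d$.*

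| Work | Encoder | Queries | Converse |
|---|---|---|---|
| [21], [1] | Memoryless | $\widetilde\Theta(d/(r\varepsilon^2))$ | Memoryless encoders |
| [14], [13] | Error feedback | $O(1/(\delta\varepsilon^2))$, with $\delta=O(r/d)$ | Restricted distributed algorithms |
| This work | Arbitrary memory | $O(\varepsilon^{-2}+d/(r\varepsilon))$ | All encoders, for $r\ge C\varepsilon^{-5}$ |

## 3 Problem Formulation and the Lipschitz Protocol

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants.

An instance consists of a convex function $f:\mathbb R^d\to\mathbb R$ with a minimizer $\|x^\star\|\le1$, together with an oracle that uses fresh randomness on each call. Write $f^\star=f(x^\star)$, and let $g$ be the oracle's answer at $x$.

- In a *Lipschitz instance*, $\mathbb Eg\in\partial f(x)$ and $\mathbb E\|g\|^2\le1$. In particular, $f$ is $1$-Lipschitz.
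- In a *smooth instance*, $\nabla f$ is $1$-Lipschitz, $\mathbb Eg=\nabla f(x)$, and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

Other scales follow by rescaling. In the Lipschitz case, a known closed convex constraint set $\mathcal X$ in the unit ball is handled by minimizing $(f+\operatorname{dist}(\cdot,\mathcal X))/2$ and projecting the output.

A protocol runs for $T$ rounds. In round $t$, the server selects a query $X_t$ from the public randomness and the earlier messages. The encoder observes the oracle's answer and sends $M_t\in\{0,1\}^r$, which may depend on all answers so far and on public and private randomness. The server finally outputs $\widehat x$.

Let $T_{\rm Lip}(d,r,\varepsilon)$ be the least $T$ for which some protocol has $\mathbb Ef(\widehat x)-f^\star\le\varepsilon$ on every Lipschitz instance. Define $T_{\rm sm}(d,r,\sigma,\varepsilon)$ likewise.

**Theorem 1 (Achievability with encoder memory).** *For all $d,r\ge1$ and $0<\varepsilon<1$,*
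$$
T_{\rm Lip}(d,r,\varepsilon)\le C\left(\frac1{\varepsilon^2}+\frac d{r\varepsilon}\right).
$$

The protocol uses two known coding tools, both proved in Appendix A. The first is a special case of channel simulation [10, 18], and the second is stochastic rounding.

**Lemma 2 (Exact Gaussian steering).** *Let $\xi_1,\xi_2,\ldots$ be public independent $\mathcal N(0,I_d)$ vectors. An encoder holding any $a\in\mathbb R^d$ can select an index $J$ with $\xi_J\sim\mathcal N(a,I_d)$. A fixed prefix-free code describes $J$ with expected length at most $C(1+\|a\|^2)$.*

**Lemma 3 (Unbiased rounding).** *For each $h>0$ there is a randomized map $Q_h$ with $\mathbb EQ_h(v)=v$ and $\|Q_h(v)-v\|\le h$ for every $v\in\mathbb R^d$. A fixed prefix-free code describes $Q_h(v)$ with at most $d(3+\|v\|/h)$ bits.*

Fix an integer $K\ge1$ and put
$$
\theta_k=\frac2{k+1},\qquad \eta=\frac1{K^2},\qquad h_k=\frac{\theta_k}{\sqrt K}.
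$$
The encoder holds vectors $x_k,z_k$, and both parties hold approximations $\widetilde x_k,\widetilde z_k$. All four are zero for $k=1$. Stage $k=1,\ldots,K$ proceeds as follows.

1. Set $y_k=(1-\theta_k)x_k+\theta_kz_k$, $\ \widetilde y_k=(1-\theta_k)\widetilde x_k+\theta_k\widetilde z_k$, and $w_1=y_k$.
2. For $s=1,\ldots,K$, the encoder applies Lemma 2 to $a=\sqrt d\,(w_s-\widetilde y_k)/\theta_k$, using fresh public vectors. The server queries $\widetilde y_k+\theta_k\xi_J/\sqrt d$. The encoder observes the answer $g_s$ and sets $w_{s+1}=w_s-\eta g_s$.
3. The encoder sets
$$
x_{k+1}=\frac1K\sum_{s=1}^Kw_s,\qquad \Delta_k=w_{K+1}-y_k,\qquad z_{k+1}=z_k+\frac{\Delta_k}{2\theta_k}.
$$
4. Two further codewords update the shared state:
$$
\widetilde x_{k+1}=\widetilde y_k+Q_{h_{k+1}}(x_{k+1}-\widetilde y_k),\qquad
\widetilde z_{k+1}=\widetilde z_k+Q_{1/\sqrt K}(z_{k+1}-\widetilde z_k).
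$$

The output is $\widetilde x_{K+1}$. A codeword of length $\ell$ occupies $\lceil\ell/r\rceil$ rounds, during which the server queries the origin and the answers are discarded. These rounds are counted. Appendix B bounds the expected number of rounds and then converts the protocol to a fixed horizon.

**Interpretation of the $d/\varepsilon$ term.** Take $K\asymp1/\varepsilon$. Step 4 costs about $d$ bits per stage, or $Kd$ bits in total. Step 2 is performed $K^2$ times, but its cost is quadratic in the displacement. The analysis shows that $\|w_s-\widetilde y_k\|^2/\theta_k^2$ is $O(1/K)$ on average, so these steps cost $O(K^2+Kd)$ bits. The $z$-step is half the usual accelerated step, and the resulting slack controls the displacement.

## 4 The Converse and the Optimal Precision

**Theorem 4 (Converse over all encoders).** *There is a universal $c_0>0$ with the following property. Let $m\ge200$ be real, and suppose*
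$$
rT\le\frac{md}{500},\qquad T+1\le\frac{c_0d}{m^4}. \tag{2}
$$
*Then every $T$-round protocol has expected gap greater than $1/(4m)$ on some Lipschitz instance, and greater than $1/(4m^2)$ on some smooth instance. This holds even if the oracle returns exact values and gradients.*

Let $A$ be a Gaussian orthogonal ensemble (GOE) matrix: symmetric, with independent $\mathcal N(0,1/d)$ entries above the diagonal and $\mathcal N(0,2/d)$ entries on it. Let $b\sim\mathcal N(0,I_d/d)$ be independent of $A$. With $q=1-1/m$, define
$$
H=(q+q^{-1})I-A,\qquad \varphi(x)=\tfrac12x^\top Hx-\langle b,x\rangle+\tfrac12. \tag{3}
$$
The hard instances are rescalings of $\sqrt\varphi$ and $\varphi$. The minimum of $\varphi$ is close to $1/(2m)$.

In the orthonormal basis generated by the queries, $A$ is close to $N+N^\top$, where $N$ is a strictly triangular contraction with $\|N\|_F^2=O(rT/d)$. The powers of $N$ decay geometrically after $O(1+rT/d)$ steps, however large $T$ is. This keeps $\varphi$ above a constant multiple of $1/(1+rT/d)$ on the whole queried subspace. Appendix C gives the proof.

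**Corollary 5 (Optimal Lipschitz complexity).** *For $\varepsilon\le c$ and $C\varepsilon^{-5}\le r\le d$,*
$$
T_{\rm Lip}(d,r,\varepsilon)=\Theta\!\left(\frac1{\varepsilon^2}+\frac d{r\varepsilon}\right).
$$

**Corollary 6 (Precision for the unquantized rate).** *With $r=\lceil\varepsilon d\rceil$, one has $T_{\rm Lip}=O(\varepsilon^{-2})$. Conversely, let $\varepsilon\le c$, $\lambda\ge1$, and $d\ge C\lambda\varepsilon^{-6}$. Then $T_{\rm Lip}\le\lambda\varepsilon^{-2}$ implies $r\ge c\varepsilon d/\lambda$.*

## 5 Smooth Objectives

For smooth objectives, the encoder can use its memory simply to average a minibatch before rounding it. Upper bounds of this form, stated in terms of compressor parameters and up to logarithmic factors, appear in [11]. Theorem 4 shows that no other use of the bits does better.

**Theorem 7 (Optimal smooth complexity).** *For $1\le r\le d$ and $0<\varepsilon<1$,*
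$$
T_{\rm sm}(d,r,\sigma,\varepsilon)\le C\left(\frac{\sigma^2}{\varepsilon^2}+\frac d{r\sqrt\varepsilon}\right).
$$
*If also $\varepsilon\le c$ and $r\ge C\varepsilon^{-5/2}$, this bound is tight up to a universal constant.*

## 6 Discussion

In both classes, encoder memory separates the sampling cost from the communication cost. The sampling term is that of unquantized optimization. The communication term corresponds to transmitting about $1/\varepsilon$ vectors in the Lipschitz case and $1/\sqrt\varepsilon$ vectors in the smooth case, at a constant number of bits per coordinate. A Lipschitz problem may require far more adaptive queries than this, but most of them can be steered with a small fraction of a bit per coordinate.

Our hard instances cannot cover all $r$, since an encoder learns a quadratic from $d+1$ exact queries. The complexity at constant $r$ remains open, as does the case of several encoders with different local objectives and a common query point.

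## 7 Conclusion

We determined the high-dimensional query complexity of fixed-bit stochastic convex optimization with unrestricted encoder memory, for both Lipschitz and smooth objectives. In the Lipschitz case, memory reduces the precision needed for the unquantized rate from order $d$ to order $\varepsilon d$ bits per query, and no encoder can reduce it further.

## References

[1] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.

[2] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[4] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

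[5] M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math., 1971.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[7] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[8] M. Gil'. *Operator Functions and Localization of Spectra*. Springer, 2003.

[9] O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.

[10] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

[11] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. Preprint, 2023.

[12] M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.

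[13] R. Islamov, Y. As, I. Fatkhullin. Safe-EF: error feedback for nonsmooth constrained optimization. ICML, 2025.

[14] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[15] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

[16] Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan, 1975.

[17] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[18] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[19] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. IEEE Trans. Inf. Theory, 2022.

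[20] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[21] P. Mayekar, H. Tyagi. RATQ: a universal fixed-length quantizer for stochastic optimization. IEEE Trans. Inf. Theory, 2021.

[22] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[23] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[24] H. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. Adv. Math., 1984.

[25] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. NeurIPS, 2020.

## Appendix A. Coding Lemmas and the Accelerated Outer Loop

**Proof of Lemma 2.** Let $\rho(\xi)=\exp(\langle a,\xi\rangle-\|a\|^2/2)$ be the likelihood ratio, and put $\ell(\xi)=\max\{0,\lceil\log_2\rho(\xi)\rceil\}$. For $X\sim\mathcal N(a,I_d)$, let $p_j=\mathbb P(\ell(X)=j)$.

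The encoder privately draws $L$ from $(p_j)$. It accepts each $\xi_i$ independently with probability
$$
2^{-L}\rho(\xi_i)\mathbf 1\{\ell(\xi_i)=L\}\le1,
$$
and $J$ is the first accepted index. Given $L$, the index is geometric with mean $2^L/p_L$, and $\xi_J$ has the law of $X$ conditioned on $\ell(X)=L$. Hence $\xi_J\sim\mathcal N(a,I_d)$.

Gibbs' inequality against the distribution $2^{-j-1}$ gives $\mathbb E\log_2(1/p_L)\le\mathbb EL+1$. By Jensen's inequality, $\mathbb E\log_2J\le2\mathbb EL+1$. Since $\ln\rho(X)\sim\mathcal N(\|a\|^2/2,\|a\|^2)$,
$$
\mathbb EL\le1+(\|a\|^2/2+\|a\|)\log_2e.
$$
The Elias gamma code has length at most $2\log_2J+1$, which completes the proof. ∎

**Proof of Lemma 3.** Round each coordinate without bias to one of its two neighbors in $(h/\sqrt d)\mathbb Z$. Encode each resulting integer by a sign bit and a terminated unary magnitude. The length is at most $3d+\sqrt d\,\|v\|_1/h\le d(3+\|v\|/h)$. ∎

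Below, $\mathbb E_k$ denotes expectation conditional on all randomness used before stage $k$.

**Lemma 8 (Acceleration with displacement control).** *Let $F_1\ge\cdots\ge F_K\ge f$ be convex and let $\tau>0$. Set $x_1=z_1=0$, $y_k=(1-\theta_k)x_k+\theta_kz_k$, and $z_{k+1}=z_k+\Delta_k/(2\theta_k)$. Suppose that, for constants $e_k$ and every $u$,*
$$
\mathbb E_kF_k(x_{k+1})\le F_k(u)+\frac1\tau\mathbb E_k\Big[\langle\Delta_k,u-y_k\rangle-\tfrac12\|\Delta_k\|^2\Big]+e_k. \tag{4}
$$
*Then*
$$
\frac{\mathbb Ef(x_{K+1})-f^\star}{\theta_K^2}+\frac1{4\tau}\sum_{k=1}^K\frac{\mathbb E\|\Delta_k\|^2}{\theta_k^2}
\le\frac1\tau+\sum_{k=1}^K\left(\frac{e_k}{\theta_k^2}+\frac{F_k(x^\star)-f^\star}{\theta_k}\right). \tag{5}
$$

**Proof.** Take $u=(1-\theta_k)x_k+\theta_kx^\star$, so that $u-y_k=\theta_k(x^\star-z_k)$. With $D_k=\|z_k-x^\star\|^2$,
$$
\theta_k^2(D_k-D_{k+1})=\langle\Delta_k,u-y_k\rangle-\tfrac14\|\Delta_k\|^2.
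$$
Convexity and (4) give
$$
\frac{\mathbb E_kF_k(x_{k+1})-f^\star}{\theta_k^2}+\frac{\mathbb E_k\|\Delta_k\|^2}{4\tau\theta_k^2}
\le\frac{1-\theta_k}{\theta_k^2}\big(F_k(x_k)-f^\star\big)+\frac{D_k-\mathbb E_kD_{k+1}}\tau+\frac{e_k}{\theta_k^2}+\frac{F_k(x^\star)-f^\star}{\theta_k}.
$$
The first term on the right vanishes for $k=1$. For $k\ge2$, we have $(1-\theta_k)/\theta_k^2=(k^2-1)/4\le\theta_{k-1}^{-2}$ and $f^\star\le F_k\le F_{k-1}$. The expectations therefore telescope, and $D_1\le1$. ∎

We repeatedly use $\sum_{k\le K}\theta_k^{-2}\le K^3$ and $\theta_K\le2/K$.

## Appendix B. Proofs of the Upper Bounds

### B.1 Optimization error for Lipschitz instances

Let $F_k(x)=\mathbb Ef(x+\theta_k\xi/\sqrt d)$, where $\xi\sim\mathcal N(0,I_d)$. Each $F_k$ is convex and differentiable, and $f\le F_k\le f+\theta_k$. The function $t\mapsto\mathbb Ef(x+t\xi)$ is convex and even, so $F_k$ is nonincreasing in $k$.

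By Lemma 2, the query in Step 2 has law $\mathcal N(w_s,\theta_k^2I_d/d)$ given the past. Since $f$ is differentiable almost everywhere, $g_s$ has conditional mean $\nabla F_k(w_s)$ and conditional second moment at most one. Thus, for every $u$,
$$
\mathbb E_k\|w_{s+1}-u\|^2\le\mathbb E_k\|w_s-u\|^2-2\eta\big(\mathbb E_kF_k(w_s)-F_k(u)\big)+\eta^2.
$$
Summing over $s$ and applying Jensen's inequality gives (4) with $\tau=K\eta=1/K$ and $e_k=\eta/2$. The right side of (5) is then at most $K+K/2+K\le3K$. Consequently,
$$
\mathbb Ef(x_{K+1})-f^\star\le\frac{12}K,\qquad
\sum_{k=1}^K\frac{\mathbb E\|\Delta_k\|^2}{\theta_k^2}\le12. \tag{6}
$$

### B.2 Displacement within a stage

Equation (6) controls only the last displacement of each stage. To control the others, we compare the iterates with a deterministic proximal sequence, in the manner of classical estimates for monotone flows [5, 16].

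**Lemma 9.** *In stage $k$, for $1\le s\le K+1$,*
$$
\mathbb E_k\|w_s-y_k\|^2\le8\,\mathbb E_k\|\Delta_k\|^2+18K^{-3}.
$$

**Proof.** Write $F=F_k$. Set $p_0=y_k$, and let $p_s$ minimize $F(p)+\|p-p_{s-1}\|^2/(2\eta)$. Then $p_{s-1}=p_s+\eta\nabla F(p_s)$, and $F(p_s)$ is nonincreasing. We have
$$
w_{s+1}-p_s=(w_s-p_s)-\eta g_s,\qquad w_s-p_{s-1}=(w_s-p_s)-\eta\nabla F(p_s).
$$
By monotonicity of $\nabla F$,
$$
\mathbb E_k\|w_{s+1}-p_s\|^2-\mathbb E_k\|w_s-p_{s-1}\|^2
\le-2\eta\,\mathbb E_k\langle w_s-p_s,\nabla F(w_s)-\nabla F(p_s)\rangle+\eta^2\le\eta^2.
$$
Hence $\mathbb E_k\|w_s-p_{s-1}\|^2\le K\eta^2=K^{-3}$ for all $s\le K+1$.

For $1\le s\le K$, convexity gives $\langle\nabla F(p_s),p_s-p_K\rangle\ge F(p_s)-F(p_K)\ge0$. It follows that $\|p_s-p_K\|\le\|p_{s-1}-p_K\|$, and so $\|p_s-y_k\|\le2\|p_K-y_k\|$. Minkowski's inequality now yields
$$
\big(\mathbb E_k\|w_s-y_k\|^2\big)^{1/2}\le K^{-3/2}+2\|p_K-y_k\|\le3K^{-3/2}+2\big(\mathbb E_k\|\Delta_k\|^2\big)^{1/2}.
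$$
Squaring proves the lemma. ∎

Let $R_k^2=\max_{s\le K+1}\mathbb E\|w_s-y_k\|^2$ for stage $k$. Lemma 9 and (6) give
$$
\sum_{k=1}^K\frac{R_k^2}{h_k^2}=K\sum_{k=1}^K\frac{R_k^2}{\theta_k^2}\le114K. \tag{7}
$$

### B.3 Communication accounting

Step 4 ensures $\|\widetilde x_k-x_k\|\le h_k$ and $\|\widetilde z_k-z_k\|\le K^{-1/2}$. Therefore $\|\widetilde y_k-y_k\|\le2h_k$.

By Lemma 2, the expected total length of the steering codewords in stage $k$ is at most
$$
CK\left(1+\frac{d(R_k^2+h_k^2)}{\theta_k^2}\right)=CK+Cd\left(1+\frac{R_k^2}{h_k^2}\right).
$$
For Step 4, we have $h_{k+1}\ge2h_k/3$ and
$$
\mathbb E\|x_{k+1}-\widetilde y_k\|\le R_k+2h_k,\qquad
\sqrt K\,\mathbb E\|z_{k+1}-\widetilde z_k\|\le1+\frac{R_k}{2h_k}.
$$
By Lemma 3, these two codewords have expected length at most $Cd(1+R_k/h_k)$.

Summing over stages with (7), the expected total length is $O(K^2+Kd)$. There are $K^2+2K$ codewords and $K^2$ useful queries, so the expected number of rounds is $O(K^2+Kd/r)$. The output has expected gap at most $12/K+h_{K+1}\le14/K$.

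Thus, for each $\delta\in(0,1)$, taking $K=\lceil14/\delta\rceil$ gives expected gap at most $\delta$ in at most
$$
t(\delta)=C\big(\delta^{-2}+d/(r\delta)\big)
$$
expected rounds.

### B.4 Conversion to a fixed horizon

Let $j_0=\lceil\log_2(1/\varepsilon)\rceil$. For $j=0,\ldots,j_0-1$, run an independent copy with accuracy $2^j\varepsilon$ for $\lceil4t(2^j\varepsilon)\rceil$ rounds. The server can tell whether a copy has finished. It returns the output of the finished copy with the smallest $j$, or the origin if none has finished. The origin has gap at most $1\le2^{j_0}\varepsilon$.

By Markov's inequality, each copy fails to finish with probability at most $1/4$. Independence and nonnegativity of the gap bound the expected gap by
$$
\sum_{j=0}^{j_0}4^{-j}2^j\varepsilon\le2\varepsilon.
$$
The horizons decrease geometrically and sum to $O(t(\varepsilon))$. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 1. ∎

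### B.5 Smooth instances

Here both parties hold $x_k,z_k$. In stage $k$, the server queries $y_k$ a total of $n=\max\{1,\lceil\sigma^2K^3\rceil\}$ times. The encoder averages the answers to obtain $\bar g_k$ and sends $\Delta_k=-Q_{h_k}(\bar g_k)$. Both parties set $x_{k+1}=y_k+\Delta_k$ and update $z_k$ as in Lemma 8.

Conditionally, $\Delta_k$ has mean $-\nabla f(y_k)$ and variance $v_k\le e_k:=\sigma^2/n+h_k^2$. Smoothness gives
$$
\mathbb E_kf(x_{k+1})\le f(y_k)-\|\nabla f(y_k)\|^2+\tfrac12\mathbb E_k\|\Delta_k\|^2=f(y_k)-\tfrac12\mathbb E_k\|\Delta_k\|^2+v_k.
$$
Convexity gives $f(y_k)\le f(u)+\mathbb E_k\langle\Delta_k,u-y_k\rangle$. Hence (4) holds with $F_k=f$ and $\tau=1$.

The right side of (5) is at most $3$. The expected gap is therefore at most $12/K^2$, and $\sum_k\mathbb E\|\Delta_k\|^2/h_k^2\le12K$. Stage $k$ sends at most $d(4+\|\Delta_k\|/h_k)$ bits, so the expected total is $O(Kd)$. For $r\le d$, the expected number of rounds is $O(\sigma^2K^4+Kd/r)$.

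Taking $K=\lceil\sqrt{12/\delta}\rceil$ and applying the conversion in B.4 proves the upper bound in Theorem 7. ∎

## Appendix C. Proof of the Converse

We use the following standard facts.

- **(G1)** For the matrix $A$ in (3), $\mathbb P(\|A\|>2+t)\le2e^{-dt^2/4}$. An $n_1\times n_2$ matrix $Z$ of independent $\mathcal N(0,1/d)$ entries satisfies $\mathbb E\|Z\|\le(\sqrt{n_1}+\sqrt{n_2})/\sqrt d$ and $\mathbb P(\|Z\|>\mathbb E\|Z\|+t)\le e^{-dt^2/2}$ [6]. By Jensen's inequality, setting fixed entries to zero does not increase the expected norm.
- **(G2)** If a set has standard Gaussian measure at least $1/2$, a standard Gaussian vector lies farther than $u$ from it with probability at most $e^{-u^2/2}$ [20].
- **(G3)** There is an orthonormal basis starting with $b/\|b\|$ in which $A$ is tridiagonal. Its diagonal entries satisfy $\alpha_j\sim\mathcal N(0,2/d)$, and its off-diagonal entries satisfy $\beta_j\ge0$ and $d\beta_j^2\sim\chi^2_{d-j}$ [24].

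### C.1 The hard instances

**Lemma 10.** *If $m\ge200$ and $d\ge m^4/c_0$ with $c_0$ sufficiently small, then with probability at least $0.9$,*
$$
\frac I{2m^2}\preceq H\preceq5I,\qquad \|H^{-1}b\|\le\sqrt m,\qquad 0<\min\varphi\le\frac1m. \tag{8}
$$

**Proof.** Use the basis in (G3), and put $\beta_0=\|b\|$ and $\beta_d=0$. For $0\le j\le d$,
$$
\mathbb E(1-\beta_j)^2\le\mathbb E(1-\beta_j^2)^2\le\frac{j^2}{d^2}+\frac2d.
$$
Let $x^\circ=(q,q^2,\ldots,q^d)$, so that $\|x^\circ\|^2\le m/2$. The residual $\rho=Hx^\circ-b$ has coordinates
$$
\rho_j=q^{j-1}(1-\beta_{j-1})+q^{j+1}(1-\beta_j)-q^j\alpha_j.
$$
Thus $\mathbb E\|\rho\|^2\le C(m/d+m^3/d^2)\le Cc_0m^{-3}$. For small $c_0$, Markov's inequality and (G1) show that, with probability at least $0.9$,
$$
\|A\|\le2+\frac1{2m^2},\qquad \|\rho\|\le\frac1{10m^{3/2}},\qquad |\beta_0-1|\le\frac1{10m}.
$$

Since $q+q^{-1}-2=1/(qm^2)$, the bounds on $H$ follow. Next,
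$$
\|H^{-1}b\|\le\|x^\circ\|+2m^2\|\rho\|\le\sqrt m.
$$
Finally,
$$
\min\varphi=\varphi(x^\circ)-\tfrac12\rho^\top H^{-1}\rho
=\frac{1-q\beta_0}2+\tfrac12\langle x^\circ,\rho\rangle-\tfrac12\rho^\top H^{-1}\rho,
$$
which is within $0.11/m$ of $1/(2m)$. ∎

On the event (8), define
$$
f_{\rm Lip}(x)=\sqrt{\frac{\varphi(\sqrt m\,x)}{3m}},\qquad f_{\rm sm}(x)=\frac{\varphi(\sqrt m\,x)}{5m}. \tag{9}
$$
Both functions have their minimizer in the unit ball. The second is convex with a $1$-Lipschitz gradient. Because
$$
\varphi(x)=\min\varphi+\tfrac12\|H^{1/2}(x-H^{-1}b)\|^2,
$$
the first is the Euclidean norm of a nonvanishing affine map. It is therefore convex and differentiable, with Lipschitz constant at most $\sqrt{5/6}$.

For either function, the value and gradient at $X$ are a fixed function of $(X,b,AX)$. We run the protocol with the same formulas outside the event (8), returning zero where they are undefined. This avoids conditioning the Gaussian variables on (8).

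### C.2 The queried subspace

The Gaussian conditioning below is standard in matrix-query lower bounds [22, 2]. The additional step is the Frobenius bound in terms of the transcript length.

**Lemma 11 (Triangular structure).** *Run a deterministic protocol against an oracle whose answer at $X$ is a fixed function of $(X,b,AX)$. Let $n=T+1\le d$, $\omega=\sqrt{n/d}$, and $S=(2rT+10)/d$. With probability at least $0.9$, there exist*

- *a $d\times n$ matrix $V$ with orthonormal columns and $\widehat x\in\operatorname{range}V$,*
- *a vector $a\in\mathbb R^n$, and*
- *a strictly upper triangular $n\times n$ matrix $N$,*

*such that*
$$
aa^\top+N^\top N\preceq I,\qquad\|N\|_F^2\le S, \tag{10}
$$
$$
\|V^\top AV-N-N^\top\|\le C\omega,\qquad\|V^\top b-a\|\le C\omega. \tag{11}
$$

**Proof.** Apply Gram–Schmidt to $X_1,\ldots,X_T,\widehat x$. Whenever a vector lies in the previous span, add a new direction by a fixed rule. This gives $V=[v_1,\ldots,v_n]$, where $v_t$ is determined by $M_1,\ldots,M_{t-1}$, and hence by $b,Av_1,\ldots,Av_{t-1}$. Let $P_t$ project onto the orthogonal complement of $v_1,\ldots,v_t$.

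*Independent Gaussian vectors.* Given $b,Av_1,\ldots,Av_{t-1}$, the restriction of the quadratic form of $A$ to $\operatorname{range}P_{t-1}$ is a GOE with the original entry variances. This follows by induction: in a basis beginning with $v_t$, rotational invariance makes the first row independent of the remaining minor. In particular, $v_t^\top Av_t\sim\mathcal N(0,2/d)$ and $P_tAv_t\sim\mathcal N(0,P_t/d)$ conditionally on the past.

Let $\Gamma$ be an independent lower triangular $n\times n$ matrix with independent $\mathcal N(0,1/d)$ entries on and below the diagonal. Define
$$
\zeta_0=b,\qquad\zeta_s=P_sAv_s+\sum_{t\le s}\Gamma_{st}v_t\quad(1\le s\le n).
$$
Each $\zeta_s$ has conditional law $\mathcal N(0,I_d/d)$ given the past, including the earlier rows of $\Gamma$. Thus $Z=[\zeta_0,\ldots,\zeta_n]$ has independent $\mathcal N(0,1/d)$ entries.

*Approximate contraction.* Put $a'=V^\top b$. Let $N'_{st}=\langle\zeta_s,v_t\rangle=\langle Av_s,v_t\rangle$ for $1\le s<t\le n$, with all other entries zero. Then
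$$
V^\top AV=N'+N'^\top+\operatorname{diag}(v_t^\top Av_t),\qquad
Z^\top V=\begin{pmatrix}a'^\top\\N'+\Gamma\end{pmatrix}.
$$
By (G1) and Markov's inequality, with probability at least $0.95$,
$$
\|Z\|\le1+C\omega,\qquad\|\Gamma\|\le C\omega,\qquad\sum_t(v_t^\top Av_t)^2\le C\omega^2.
$$
On this event, the matrix obtained by stacking $a'^\top$ and $N'$ has norm at most $1+C\omega$.

*The bit budget.* Fix a possible transcript, and hence a matrix $V$. For this fixed $V$, the strict upper triangle of $[\zeta_1,\ldots,\zeta_n]^\top V$ has independent $\mathcal N(0,1/d)$ entries. By (G1) and Markov's inequality, it belongs with probability at least $1/2$ to the set of strictly upper triangular matrices of norm at most $4\omega$. By (G2), its Frobenius distance from that set exceeds $\sqrt S$ with probability at most $e^{-dS/2}=e^{-rT-5}$.

There are at most $2^{rT}$ transcripts. A union bound shows that, with probability at least $1-e^{-5}$, the realized matrix splits as $N'=N_0+N_1$. Here both terms are strictly upper triangular, $\|N_0\|\le4\omega$, and $\|N_1\|_F^2\le S$.

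On the intersection of these events, take $(a,N)=(a',N_1)/(1+C'\omega)$ for a sufficiently large universal $C'$. This gives (10) and (11). ∎

### C.3 An energy bound for triangular contractions

The estimate on powers in the next proof is the classical one for Hilbert–Schmidt Volterra operators; see [8].

**Lemma 12.** *If $N$ is strictly upper triangular and (10) holds with $S>0$, then every $y\in\mathbb R^n$ satisfies*
$$
2\|y\|^2-2\langle y,Ny\rangle-2\langle a,y\rangle+1\ge\frac1{22S+5}.
$$

**Proof.** Let $\nu_t$ be the squared norm of column $t$ of $N$. By Cauchy–Schwarz, $(N^\top u)_t^2\le\nu_t\sum_{s<t}u_s^2$ for every $u$. Iterating gives
$$
\|N^j\|^2\le\sum_{t_1<\cdots<t_j}\nu_{t_1}\cdots\nu_{t_j}\le\frac{S^j}{j!}\le\left(\frac{eS}j\right)^j.
$$
Thus $\|N^j\|\le2^{-j}$ for $j\ge4eS$, while $\|N^j\|\le1$ for all $j$. Consequently,
$$
\|(I-N)^{-1}\|\le\sum_{j\ge0}\|N^j\|\le\lceil4eS\rceil+1\le\Lambda:=11S+2.
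$$

Put $h=\|y\|^2-\|Ny\|^2$. By (10), $h\ge\langle a,y\rangle^2$. Also,
$$
h=\langle y-Ny,\,y+Ny\rangle\le2\|y\|\,\|y-Ny\|\le2\Lambda\|y-Ny\|^2.
$$
The expression in the lemma equals $\|y-Ny\|^2+h-2\langle a,y\rangle+1$. It is therefore at least
$$
\frac h{2\Lambda}+(\sqrt h-1)^2\ge\frac1{2\Lambda+1}.\qquad∎
$$

### C.4 Proof of Theorem 4

Fix all public and private coins, and run the protocol against either oracle from (9). With probability at least $0.8$, both (8) and the conclusion of Lemma 11 hold.

By (2), for small enough $c_0$ we have $S\le m/200$, and both errors in (11) are at most $1/(2m^2)$. Write $\sqrt m\,\widehat x=Vy$. Since $q+q^{-1}\ge2+m^{-2}$, Lemma 12 gives
$$
2\varphi(Vy)\ge\frac1{22S+5}+\frac{\|y\|^2}{2m^2}-\frac{\|y\|}{m^2}
\ge\frac1{0.135\,m}-\frac1{2m^2}\ge\frac7m.
$$
As $\min\varphi\le1/m$, the respective gaps are at least
$$
\frac{\sqrt{3.5}-1}{\sqrt3\,m}\ge\frac1{2m}
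\qquad\text{and}\qquad
\frac{3.5-1}{5m^2}=\frac1{2m^2}.
$$

The event (8) depends only on $(A,b)$, and gaps are nonnegative. Averaging over the coins shows that, in each case, some instance satisfying (8) has expected gap at least $0.8$ times the displayed value. ∎

## Appendix D. The Statistical Terms and the Matching Bounds

The statistical terms follow from the usual two-point argument. Let $x^{(1)}$ denote the first coordinate and take $\varepsilon\le1/8$.

- For Lipschitz instances, use $f_\pm(x)=4\varepsilon|x^{(1)}\mp1|$, and add $\mathcal N(0,1/2)$ noise to the first coordinate of a subgradient.
- For smooth instances with $\sigma>0$, use $f_\pm(x)=4\varepsilon(x^{(1)}\mp1)^2$, and add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the gradient.

In both cases $f_\pm^\star=0$ and $f_++f_-\ge8\varepsilon$. The relative entropy per oracle answer is at most $64\varepsilon^2$ in the first case and $128\varepsilon^2/\sigma^2$ in the second.

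If the total relative entropy is at most $1/2$, Pinsker's inequality bounds the total variation distance between the two output laws by $1/2$. The two expected gaps then sum to at least $4\varepsilon$, so one exceeds $\varepsilon$. Hence, whatever the encoder,
$$
T_{\rm Lip}\ge\frac1{128\varepsilon^2},\qquad T_{\rm sm}\ge\frac{\sigma^2}{256\varepsilon^2}.
$$

For the communication terms, take $m=1/(4\varepsilon)$ in the Lipschitz case and $m=1/(2\sqrt\varepsilon)$ in the smooth case. If $m\ge200$ and $Cm^5\le r\le d$, then $T=\lfloor md/(500r)\rfloor$ satisfies both conditions in (2). By Theorem 4, more than $md/(500r)$ rounds are necessary. Together with Appendix B, this proves Corollary 5 and Theorem 7.

The first assertion of Corollary 6 follows from Theorem 1. For the second, we may assume $r\le d$. Let $r_0=\lceil C\varepsilon^{-5}\rceil$ be the threshold in Corollary 5, and put $r'=\max\{r,r_0\}\le d$. Additional bits cannot increase the complexity, so
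$$
\frac{cd}{r'\varepsilon}\le\frac\lambda{\varepsilon^2},
$$
that is, $r'\ge c\varepsilon d/\lambda$. When the constant in $d\ge C\lambda\varepsilon^{-6}$ is large enough, this exceeds $r_0$. Hence $r=r'\ge c\varepsilon d/\lambda$. ∎
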